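# Collaborative Hypothesis Testing with a Binary Observer: An Inverse-Square Law for the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two statisticians observe the two components of a memoryless source and exchange messages of limited total rate in order to decide between two joint laws. We ask what they lose by using $K$ rounds of interaction instead of an unlimited number. One observation is assumed to be binary, and the other takes $d$ values. For testing against independence with vanishing Type I error, we show that an additional rate $O(d^2\ln d/K^2)$ lets $K$ rounds match every exponent that is feasible with unlimited interaction. The order $K^{-2}$ cannot be improved. For general hypotheses on the same alphabets, the same upper bound holds for the feasible exponent of Katz, Piantanida and Debbah, which need not be the optimal one. Both upper bounds follow from a simulation theorem: every protocol with one binary input can be reproduced exactly in $K$ rounds, revealing only $O(d^2\ln d/K^2)$ additional information. For such inputs, this also determines the worst-case order in $K$ at which $K$-round information complexity converges, a question raised by Braverman and Schneider. The case where both alphabets have three or more letters remains open.

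## 1. Introduction

A binary hypothesis test chooses between a null hypothesis $H_0$ and an alternative $H_1$ on the basis of $n$ observations. It may reject a true $H_0$, with probability $\alpha_n$ (Type I error), or accept a false one, with probability $\beta_n$ (Type II error). Suppose that the observations are independent, with law $P$ under $H_0$ and $Q$ under $H_1$. By Stein's lemma, the best exponent of $\beta_n$ compatible with $\alpha_n\to0$ is the divergence $\mathcal D(P\|Q)$.

When each observation is a pair $(X,Y)$ whose components are held at different nodes $A$ and $B$, the exponent depends on how the nodes communicate. In the collaborative model of Xiang and Kim [16] and of Katz, Piantanida and Debbah [6], they share a total rate $R$ and take turns for $K$ rounds. The exponent obtained in [6] is an optimization over $2K$ auxiliary variables. It is nondecreasing in $K$, but the formula does not show how many rounds are worth using.

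We determine the worst-case order of the loss when one of the observations is binary. Let the other take $d\ge2$ values, and put

$$
\delta_K:=\frac{c_0\,d^2\ln d}{K^2},\tag{1}
$$

where $c_0$ is an absolute constant. The main result, Theorem 1, states that any protocol, however long, can be simulated exactly in $K$ rounds while revealing at most $\delta_K$ additional information. The simulation is valid for every pair of observations, and hence under both hypotheses at once.

For testing against independence, it follows that the optimal exponents with $K$ rounds and with unlimited interaction satisfy

$$
E_K(R+\delta_K)\ge E_\infty(R),\qquad 0\le E_\infty(R)-E_K(R)\le\delta_K .
$$

For an explicit binary source, an additional rate of order $K^{-2}$ is necessary.

The proof has two steps. First, the binary node never needs to know what the other node would have said. It can emit a single random walk, and the other node only has to say when to stop. Second, almost all of these stop-or-continue decisions can be skipped without changing the law of the outcome. This is done with a random offset of size $\tau$, which reveals information of order $\tau^2$ and leaves of order $1/\tau$ decisions to be communicated.

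After a review of related work, Section 2 sets out the model. Section 3 reduces every protocol to a stopping rule. Section 4 proves the simulation theorem and applies it to general hypotheses. Section 5 treats testing against independence, including the matching unfeasibility result. Section 6 gives the consequence for function computation.

### 1.1. Summary of related works

Testing with one-way communication goes back to Ahlswede and Csiszár [1] and Han [4]. Binning was introduced in [11], and recent one-way converses can be found in [15]. Interactive testing against independence was studied in [16], and its exponent for any fixed number of rounds was characterized in [17]. The same single-letter region arises in secret key generation [13, 8]. A feasible $K$-round exponent for general hypotheses is given in [6].

In source coding, the multi-round model is due to Kaspi [5]. Ma and Ishwar [9] characterized the limit of infinitely many messages and left the speed of convergence open. For the AND of two bits, Braverman, Garg, Pankratov and Weinstein [2] found the optimal limiting protocol and proved that the $K$-round loss is $\Theta(K^{-2})$. Their upper bound uses the explicit form of that protocol. For an arbitrary function with a table of size $N$, Braverman and Schneider [3] showed that $(N/\epsilon)^{O(N)}$ rounds give a loss of at most $\epsilon$, and they asked for the true worst-case rate [3, Open Problem 1.2]. Theorem 1 shows that the order found for AND holds for every task with one binary input and a fixed second alphabet, with no knowledge of the optimal protocol.

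Several ingredients have precedents.

- Section 3 uses a discrete Skorokhod embedding [12], and the resulting protocol resembles a sequential test of Wald [14].
- Subdividing a signal into a random walk, disclosing very unlikely letters, and sending information early to save rounds all appear in [3].
- The skipping rule of Section 4 is related to the filling scheme for Markov chains [10]. Smoothing by a small random perturbation is reminiscent of Krylov's analysis of piecewise constant controls [7].
- The example of Section 5 adapts the analysis of AND in [2] to hypothesis testing. The new part of Theorem 2 is its upper bound.

## 2. Statistical Model and Preliminaries

### 2.1. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $d:=|\mathcal Y|\ge2$. Logarithms are natural. Entropy, mutual information and divergence are written $H$, $I$ and $\mathcal D$, and $h_2$ is the binary entropy function. We put $t^+:=\max(t,0)$ and, for $p\in[0,1]$,

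$$
\lambda_1(p):=p,\qquad \lambda_0(p):=1-p .
$$

### 2.2. Statistical model and problem statement

Node $A$ observes $X^n$ and node $B$ observes $Y^n$. The pairs $(X_i,Y_i)$ are i.i.d., with law $P_{XY}$ under $H_0$ and $Q_{XY}$ under $H_1$.

**Definition 1 ($K$-round code).** A $K$-round code consists of $2K$ messages, sent alternately by $A$ and $B$. Each is a function of the sender's sample and of the earlier messages. Node $A$ then makes the decision. The rate is $1/n$ times the sum of the logarithms of the message alphabet sizes.

An exponent $E$ is *feasible* at rate $R$ if some sequence of $K$-round codes, with rates $R_n$, satisfies

$$
\limsup_{n\to\infty} R_n\le R,\qquad \alpha_n\to0,\qquad \liminf_{n\to\infty}-\tfrac1n\ln\beta_n\ge E .
$$

The supremum of feasible exponents is $E_K(R)$. We write $E_\infty(R)$ when the number of rounds is unrestricted and may depend on $n$. For $K\le\infty$, let $R_K(E):=\inf\{R:E_K(R)\ge E\}$.

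Single-letter exponents are described by randomized conversations about one pair $(X,Y)$.

**Definition 2 (Protocol).** A *protocol* $\pi$ is an exchange of boundedly many messages from finite alphabets. The earlier messages determine who speaks next and when the exchange ends. Each message is drawn from a law that depends only on the sender's observation and the earlier messages. The list $W$ of all messages is the *transcript*. Consecutive messages of one node form a *turn*. A *round* is a turn of $A$ followed by a turn of $B$, either of which may be empty.

A node may also keep private random variables from one turn to the next. This does not enlarge the class of protocols, since each message can instead be drawn from its conditional law given the sender's observation and the earlier messages.

Let $P_{WXY}$ and $Q_{WXY}$ be the laws induced by $\pi$ under the two hypotheses. Define $\mathsf I(\pi):=I(XY;W)$, computed under $P_{WXY}$, and

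$$
\theta(\pi):=\min\big\{\mathcal D(\tilde P_{WXY}\|Q_{WXY}):\ \tilde P_{WX}=P_{WX},\ \tilde P_{WY}=P_{WY}\big\}.
$$

Set

$$
\Theta_K(R):=\sup\{\theta(\pi):\ \pi\text{ has at most }K\text{ rounds},\ \mathsf I(\pi)\le R\},\qquad
\Theta_\infty(R):=\sup_K\Theta_K(R).
$$

In this notation, [6, Proposition 2] states that for arbitrary hypotheses

$$
E_K(R)\ge\Theta_K(R).\tag{2}
$$

Here $W$ is the list of the $2K$ auxiliary variables, and $I(XY;W)$ is the sum of the rates of the successive codebooks.

**Definition 3 (Simulation).** A protocol $\pi'$ with transcript $W'$ *simulates $\pi$ with excess $\delta$* if there is a map $\psi$ with the following properties.

1. For every $(x,y)$, the conditional law of $\psi(W')$ given $(X,Y)=(x,y)$ is that of $W$.
2. For every law of $(X,Y)$, we have $I(XY;W'\mid\psi(W'))\le\delta$.

**Lemma 1.**

(a) If $\pi'$ simulates $\pi$ with excess $\delta$, then $\mathsf I(\pi')\le\mathsf I(\pi)+\delta$ and $\theta(\pi')\ge\theta(\pi)$.

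(b) If in addition $\pi''$ simulates $\pi'$ with excess $\delta'$, then $\pi''$ simulates $\pi$ with excess $\delta+\delta'$.

(c) For every $\pi$ and $t\in(0,1]$ there is a protocol $\pi_t$, with the same number of rounds, such that $\mathsf I(\pi_t)=t\,\mathsf I(\pi)$ and $\theta(\pi_t)\ge t\,\theta(\pi)$.

*Proof.* See Appendix A. ∎

## 3. Collaborative Hypothesis Testing with a Stopping Rule

In this section we show that, when $X$ is binary, node $B$ can postpone everything it has to say except the decision to end the conversation.

**Definition 4 (Sequential protocol).** A *sequential* protocol is described by a finite rooted tree, and it starts at the root. At a vertex $v$, node $B$ performs a *test*. With probability $c_v(y)$ it announces "continue". Otherwise it announces "stop" and sends one last message, which ends the protocol. After "continue", node $A$ announces a child of $v$, with probabilities depending on $x$. At the leaves, $c_v\equiv0$.

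**Proposition 1 (Sufficiency of a stopping rule).** *Let $\mathcal X=\{0,1\}$ and $\eta>0$. Every protocol is simulated with excess $\eta$ by a sequential protocol.*

*Proof.* Write each message of the given protocol $\pi$ as a string of bits. A partial transcript $w$ then has conditional probability $a_w(x)b_w(y)$, where $a_w$ collects the factors for the bits of $A$ and $b_w$ those for the bits of $B$. Discard every $w$ with $a_w\equiv0$.

*Posterior probabilities.* Put

$$
p_w:=\frac{a_w(1)}{a_w(0)+a_w(1)} .
$$

The empty transcript has $p_w=1/2$. If $A$ speaks after $w$, then for each remaining extension $wi$ let

$$
r_{wi}:=\frac{a_{wi}(0)+a_{wi}(1)}{a_w(0)+a_w(1)} .
$$

We have $\sum_i r_{wi}=1$ and $\sum_i r_{wi}p_{wi}=p_w$. Telescoping gives

$$
a_w(x)=2\lambda_x(p_w)\prod r ,\tag{3}
$$

where the product runs over the bits sent by $A$ in $w$. Call a bit of $A$ *informative* if both extensions remain and $p_{w0}\ne p_{w1}$. In that case $p_w$ lies strictly between these two values. An uninformative bit leaves $p_w$ unchanged.

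*The signal of node $A$.* Let $\mathcal G$ be the finite set consisting of $0$, $1$ and all the values $p_w$. Let $\kappa$ be the Markov kernel on $\mathcal G$ that is absorbed at $0$ and $1$, and that otherwise moves to one of the two neighbouring points with mean displacement zero. On observing $x$, node $A$ runs the chain

$$
\kappa_x(p,p'):=\kappa(p,p')\,\frac{\lambda_x(p')}{\lambda_x(p)}
$$

from $1/2$, and announces one step each time $B$ says "continue". This is a Markov kernel on $\{p:\lambda_x(p)>0\}$, because $\lambda_x$ is affine. A finite path $\omega$ ending at $p$ has probability $2\lambda_x(p)\kappa(\omega)$, where $\kappa(\omega)$ is its probability under $\kappa$.

*The stopping rule of node $B$.* Node $B$ privately builds a transcript $w$ of $\pi$, in such a way that the walk is at $p_w$ after each bit.

- It draws its own bits as $\pi$ prescribes.
- It draws each uninformative bit of $A$ with the probabilities $r_{wi}$.
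- For an informative bit, it requests steps until the walk reaches $p_{w0}$ or $p_{w1}$, and records the corresponding value.

When the transcript $W$ is complete, $B$ stops and announces it.

*Analysis of the transcript.* For a complete transcript $w$, let $\Omega_w$ be the set of paths formed by the successive first passages that $w$ prescribes. For $\omega\in\Omega_w$,

$$
\Pr(\omega,w\mid x,y)=b_w(y)\,2\lambda_x(p_w)\,\kappa(\omega)\prod_{\text{uninformative}}r .\tag{4}
$$

Consider an informative bit following a prefix $u$ of $w$. By optional stopping, the $\kappa$-chain started at $p_u$ reaches $p_{ui}$ before the other endpoint with probability $r_{ui}$. Hence

$$
\sum_{\omega\in\Omega_w}\kappa(\omega)=\prod_{\text{informative}}r .
$$

Summing (4) over $\omega$ and using (3) gives $a_w(x)b_w(y)$. Thus the procedure ends almost surely, and $W$ has the required law. Moreover, (4) shows that the law of $\omega$ given $W$ does not depend on $(x,y)$. Therefore $I(XY;\omega\mid W)=0$ for every law of $(X,Y)$.

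*Truncation.* Choose $N$ so that, for every $(x,y)$, more than $N$ steps are requested with probability at most $\eta$. If step $N+1$ is requested, node $A$ sends $x$ instead. Node $B$ then generates the rest of the walk itself, stops, and announces $W$. This is a sequential protocol. Its transcript is a function of $\omega$, $W$ and $X\mathbf 1\{|\omega|>N\}$. Its excess is therefore at most

$$
H\big(X\mathbf 1\{|\omega|>N\}\,\big|\,\omega\big)\le\eta\ln2\le\eta .\qquad∎
$$

## 4. Collaborative Hypothesis Testing with Few Rounds

A sequential protocol may still consult node $B$ arbitrarily often. We now remove most of these consultations.

**Theorem 1 (Simulation in $K$ rounds).** *Let $\mathcal X=\{0,1\}$ and $|\mathcal Y|=d\ge2$. For every $K\ge1$, every protocol is simulated with excess $\delta_K=c_0d^2\ln d/K^2$ by a protocol with at most $K$ rounds. Here $c_0$ is an absolute constant.*

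We first treat a single test, then bound the expected number of rounds, and finally bound the worst case.

### 4.1. Skipping a test

Let $\mathcal A\subseteq\mathcal Y$, let $\mathcal C\subset\mathbb R^{\mathcal A}$ be a product of bounded intervals of the form $[0,t)$, and let $\ell\in[0,\infty]^{\mathcal A}$. Consider a test that continues with probability $e^{-\ell(y)}$ when $Y=y\in\mathcal A$. Suppose that both nodes know a point $Z\in\mathcal C$. The following *skipping rule* produces an outcome $O$ and a new point $Z'\in\mathcal C$. We use the convention $0\cdot\infty=0$.

1. If $Z-\ell\in\mathcal C$, node $B$ is silent. The outcome is "continue", and $Z':=Z-\ell$.
2. Otherwise, let $k\ge1$ be the least integer with $Z+k\ell\notin\mathcal C$. Node $B$ performs up to $k$ independent copies of the test. It reports the number $i\in\{0,\dots,k\}$ of copies that continue before one stops.
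   - If $i<k$, the outcome is "stop", and $Z':=Z+i\ell$.
   - If $i=k$, the outcome is "continue", and $Z':=Z+(k-1)\ell$.

Both nodes know which case applies. In case 1, node $A$ can therefore proceed without waiting.

**Lemma 2.** *Fix $Y=y\in\mathcal A$, and let $Z$ have density $f_y(z)\propto e^{-z(y)}$ on $\mathcal C$. Then $O$ and $Z'$ are independent, $\Pr(O=\text{continue})=e^{-\ell(y)}$, and $Z'$ has density $f_y$. Moreover, $Z$ and the report of node $B$ are determined by $(O,Z')$, through a map that does not depend on $y$.*

*Proof.* If $\ell=0$, nothing happens. If some coordinate of $\ell$ is infinite, then $k=1$ and $Z'=Z$, and the claims are immediate.

In all other cases, the convex set $\mathcal C$ is partitioned into maximal finite chains

$$
z,\ z+\ell,\ \dots,\ z+(k-1)\ell .
$$

Node $B$ speaks exactly when $Z$ is the first point of its chain. All the maps involved are piecewise translations, so we may compute with densities. Fix $z'=z+i\ell$ in the chain above.

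The pair $(\text{stop},z')$ arises only from $Z=z$ with report $i$. Its density is

$$
f_y(z)\,e^{-i\ell(y)}\big(1-e^{-\ell(y)}\big)=f_y(z')\big(1-e^{-\ell(y)}\big).
$$

If $i<k-1$, the pair $(\text{continue},z')$ arises only from $Z=z'+\ell$, in silence. Its density is

$$
f_y(z'+\ell)=f_y(z')\,e^{-\ell(y)} .
$$

If $i=k-1$, it arises only from $Z=z$ with report $k$. Its density is

$$
f_y(z)\,e^{-k\ell(y)}=f_y(z')\,e^{-\ell(y)} .
$$

This gives the joint law, and in each case the preimage is unique. ∎

### 4.2. Expected number of rounds

**Proposition 2 (Few rounds on average).** *Let $\mathcal X=\{0,1\}$ and $0<\tau\le1/2$. Every protocol is simulated with excess $(4+\ln d)\tau^2$ by a protocol whose expected number of rounds is at most $11d/\tau$ for every $(x,y)$.*

*Proof.* Apply Proposition 1 with $\eta=\tau^2$. By Lemma 1(b), it suffices to simulate a sequential protocol $\pi$, with transcript $W$, with excess $(3+\ln d)\tau^2$.

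*Levels.* Put $\ell_v(y):=-\ln c_v(y)$, and let $\Lambda_v(y)$ be the sum of $\ell_u(y)$ over the strict ancestors $u$ of $v$. The probability of reaching $v$ is $e^{-\Lambda_v(y)}$ times the product of the probabilities of the choices of $A$ on the way. These products sum to at most one over any set of vertices of which none is an ancestor of another. Hence, for all $(x,y)$ and $j\ge0$,

$$
\Pr\big(\pi\text{ reaches some }v\text{ with }\Lambda_v(y)\ge j\ \big|\ x,y\big)\le e^{-j}.\tag{5}
$$

Let

$$
J:=\lceil3\ln(1/\tau)\rceil,\qquad \tau_j:=\tau e^{j/3}\quad(0\le j<J).
$$

Then $\tau_j<1$ and $e^{-J}\le\tau^3$. A letter $y$ is *active* at $v$ if $\Lambda_v(y)<J$. Its *level* is then $\lfloor\Lambda_v(y)\rfloor$.

*Offset generation.* To *open* the offset $(y,j)$, node $B$ announces a random number in $[0,\tau_j)$. Its density is proportional to $e^{-z}$ if $Y=y$, and it is uniform if $Y\ne y$. We call this the *nominal law* of the offset.

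*The simulating protocol.* The nodes follow the tree of $\pi$, holding one current offset for each active letter. On arrival at a vertex $v$ they proceed as follows.

1. If some letters have just become inactive, their offsets are frozen, and $B$ announces whether $Y$ is one of these letters. If it is, an *alarm* occurs. In that case $A$ sends $x$, node $B$ generates and announces the rest of $W$, and the protocol ends.
2. For each active letter whose level has just changed, the old offset is frozen and $B$ opens an offset at the new level. At the root, $B$ opens $(y,0)$ for every $y$.
3. The test at $v$ is carried out by the skipping rule. Here $\mathcal A$ is the set of active letters, $Z$ is the vector of current offsets, $\mathcal C$ is the product of their ranges, and $\ell$ is the restriction of $\ell_v$ to $\mathcal A$. The current offsets are then replaced by $Z'$.
4. After "stop", node $B$ sends its last message as in $\pi$. After "continue", node $A$ chooses a child as in $\pi$.

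Let $T$ be the transcript of this procedure. We allow real-valued offsets for now and make them finite at the end.

*Analysis of the law.* Fix $(x,y)$. The true letter $y$ remains active until an alarm occurs. We claim that the following hold at each stage.

- The simulated part of $W$ has the same law as in $\pi$.
- Given that part, all current and frozen offsets are independent and have their nominal laws.

Opening or freezing an offset preserves these properties. So do step 4 and the completion after an alarm, since they use fresh randomness and ignore the offsets. In step 3, the vector of current offsets has density $f_y$, so Lemma 2 applies. The claim follows by induction. In particular, the simulated transcript has the law of $W$.

*Analysis of the information.* Let $F:=(X,Y)$ if an alarm occurs, and $F:=\varnothing$ otherwise. Note that $F$ is a function of $(X,Y,W)$. Let $S$ be the list of the last values of all offsets that were opened. The index set of this list is determined by $(W,F)$.

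By the last statement of Lemma 2, each application of the skipping rule can be undone. Working backwards along the path, we recover $T$ from $(W,F,S)$. Hence, for any law of $(X,Y)$,

$$
I(XY;T\mid W)\le H(F)+I(XY;S\mid W,F).\tag{6}
$$

By (5), the alarm has probability $\rho\le\tau^3$. The function $\rho\mapsto\rho\ln(2ed/\rho)$ is increasing on $(0,1]$, so

$$
H(F)\le\rho\ln\frac{2ed}{\rho}\le\tau^3\Big(\ln(2ed)+3\ln\frac1\tau\Big)\le\Big(2+\tfrac12\ln d\Big)\tau^2.\tag{7}
$$

The last step uses $\tau\le1/2$ and $\tau\ln(1/\tau)\le1/e$.

The second term of (6) is at most the expected divergence of the law of $S$ given $(X,Y,W)$ from the uniform law on its range. Only the offsets $(Y,j)$ contribute to this divergence. The divergence of the density proportional to $e^{-z}$ on $[0,t)$ from the uniform density is

$$
\int_0^1 s\,\mathrm{Var}_s\,ds\le t^2/8 ,
$$

where $\mathrm{Var}_s\le t^2/4$ is the variance under the density proportional to $e^{-sz}$. By (5), the offset $(Y,j)$ is opened with probability at most $e^{-j}$. Therefore

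$$
I(XY;S\mid W,F)\le\sum_{j<J}e^{-j}\,\frac{\tau_j^2}{8}\le\frac{\tau^2}{8(1-e^{-1/3})}\le\frac{\tau^2}{2}.\tag{8}
$$

Together, (6)–(8) give the required excess.

*Analysis of the number of rounds.* The procedure ends with a message of $B$, so it suffices to count the turns of $B$. Steps 1 and 2 make $B$ speak once at the root, at most $dJ$ times for changes of level or of activity, and once more after an alarm.

In step 3, node $B$ speaks only if $Z(y')<\ell_v(y')$ for some active letter $y'$. Since $\tau_j<1$, both nominal densities at level $j$ are at most $2/\tau_j$. Given $(x,y)$, and given that step 3 is reached at $v$, node $B$ therefore speaks with probability at most

$$
\sum_{y'\text{ active}}\min\Big\{1,\ \frac{2\ell_v(y')}{\tau_{\lfloor\Lambda_v(y')\rfloor}}\Big\}.
$$

Fix a path of the tree, a letter $y'$ and a level $j$, and consider the vertices of the path at which $y'$ has level $j$. Leaving out the last of them, their values $\ell_v(y')$ sum to less than one. These vertices thus contribute at most $2/\tau_j+1$ in total. The expected number of rounds is consequently at most

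$$
2+dJ+d\sum_{j<J}\Big(\frac2{\tau_j}+1\Big)\le2+d\Big(\frac{7.1}{\tau}+6\ln\frac1\tau+2\Big)\le\frac{11d}{\tau}.
$$

*Finite messages.* The tree is finite and the integers $k$ in the skipping rule are bounded. So there are finitely many discrete histories, by which we mean the path followed, the silences, the values of $k$ and the reports. Given such a history, each current offset equals its opening value plus a constant. Each decision compares an offset, shifted by a bounded multiple of $\ell_v(y')$, with an endpoint of its range.

We may therefore cut each $[0,\tau_j)$ into finitely many intervals so that all decisions depend only on the intervals containing the opening values. Let $B$ announce only these intervals. The result is a protocol in the sense of Definition 2, with the same number of rounds. Its transcript is a function of $T$ and still determines $W$, so its excess is no larger. ∎

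### 4.3. Proof of Theorem 1

Put $\gamma:=4+\ln d$. We show by induction on $m\ge0$ that every protocol is simulated with excess $2\gamma4^{-m}$ by a protocol with at most $K_m$ rounds, where

$$
K_0:=1,\qquad K_m:=88d\,2^m+K_{m-1}\le176d\,2^m .
$$

For $m=0$, node $A$ sends $x$, and node $B$ generates and announces the whole transcript. The excess is at most $\ln2$.

Let $m\ge1$, and let $\pi'$ be the simulation given by Proposition 2 with $\tau=2^{-m}$. Run $\pi'$ for $88d\,2^m$ rounds. By Markov's inequality, it is still unfinished with probability at most $1/8$, whatever $(x,y)$ is. After each unfinished prefix, the remainder of $\pi'$ is itself a protocol. Replace it by the $K_{m-1}$-round simulation provided by the induction hypothesis.

The resulting protocol has at most $K_m$ rounds and simulates $\pi'$. The excess bound for a remainder holds for every law of $(X,Y)$, and in particular for the conditional law given the prefix. So the excess over $\pi'$ is at most

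$$
\tfrac18\cdot2\gamma4^{-(m-1)}=\gamma4^{-m}.
$$

Adding the excess $\gamma4^{-m}$ of $\pi'$ completes the induction.

Given $K$, take the largest $m\ge0$ with $176d\,2^m\le K$, or $m=0$ if there is none. In both cases $K_m\le K$ and $2^{-m}<352d/K$. Since $\gamma\le7\ln d$, the theorem holds with $c_0=14\cdot352^2$. ∎

**Corollary 1 (General hypotheses).** *Let $P_{XY}$ and $Q_{XY}$ be arbitrary laws on $\{0,1\}\times\mathcal Y$. For all $R>0$ and $K\ge1$,*

$$
E_K(R+\delta_K)\ge\Theta_K(R+\delta_K)\ge\Theta_\infty(R),\qquad
\Theta_K(R)\ge\frac{R}{R+\delta_K}\,\Theta_\infty(R).
$$

*Proof.* Let $\mathsf I(\pi)\le R$. Theorem 1 and Lemma 1(a) give a $K$-round protocol $\pi'$ with $\mathsf I(\pi')\le R+\delta_K$ and $\theta(\pi')\ge\theta(\pi)$. With (2), this proves the first statement. For the second, apply Lemma 1(c) to $\pi'$ with $t=R/(R+\delta_K)$. ∎

**Remark 1.** For general hypotheses, $\Theta_K$ is a feasible exponent and need not be optimal, because binning can improve on schemes of this type [11]. Corollary 1 does not bound $E_\infty-E_K$ in that generality.

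**Remark 2.** If the binary observation is at node $B$, the roles can be exchanged at the cost of one more round. We have not optimized $c_0$, and we do not claim that the dependence on $d$ is optimal.

## 5. Collaborative Testing Against Independence

Let now $Q_{XY}=P_XP_Y$. In this case the single-letter exponent is optimal, so Theorem 1 applies to the optimal exponents themselves.

**Lemma 3 ([17]; see also [6, 8, 13]).** *For testing against independence, $\theta(\pi)=I(X;Y)-I(X;Y\mid W)$. Moreover, $E_K(R)=\Theta_K(R)\le R$ for all $R\ge0$ and $1\le K\le\infty$.*

*Proof.* Appendix B gives a proof that includes the case of a number of rounds growing with $n$. ∎

**Theorem 2 (Necessary and sufficient order of the additional rate).** *Consider testing against independence.*

*(i) For every $P_{XY}$ on $\{0,1\}\times\mathcal Y$, every $K\ge1$, $R\ge0$ and $E\in[0,I(X;Y)]$,*

$$
0\le R_K(E)-R_\infty(E)\le\delta_K,\qquad 0\le E_\infty(R)-E_K(R)\le\delta_K .
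$$

*(ii) Let $P_{XY}$ be uniform on $\{(0,0),(0,1),(1,0)\}$, and let $E^*:=I(X;Y)$ be the centralized exponent. Then, for every $K\ge1$,*

$$
R_\infty(E^*)=R^*:=\ln3-\frac{4\ln2-1}{3},\qquad R_K(E^*)\ge R^*+\frac{3}{256K^2}.
$$

*For this source, therefore, $R_K(E^*)-R_\infty(E^*)$ is of exact order $K^{-2}$.*

### 5.1. Proof of Theorem 2

#### Feasibility

By Corollary 1 and Lemma 3, for $R>0$ we have $E_K(R+\delta_K)\ge E_\infty(R)$ and

$$
E_\infty(R)-E_K(R)\le\frac{\delta_K}{R+\delta_K}\,E_\infty(R)\le\delta_K .
$$

At $R=0$ both exponents vanish. This proves (i).

#### Unfeasibility

We prove (ii) by a potential argument of the kind used for AND in [2].

*Posterior coordinates.* Run a protocol with $(X,Y)$ uniform on $\{0,1\}^2$, and write $\mathbb E$ for expectation under this auxiliary law. Given the first $t$ turns, $X$ and $Y$ remain independent. Let $p_t$ and $q_t$ be their conditional means, and let $(p,q)$ be the final values.

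The process starts at $(1/2,1/2)$. A turn of $A$ is a martingale step of $p_t$ with $q_t$ fixed, and a turn of $B$ is a martingale step of $q_t$ with $p_t$ fixed. In particular,

$$
\mathbb E[pq]=1/4.\tag{9}
$$

Conversely, any such step with finitely many values can be realized. To move from $p_t$ to $p'$ with probability $r$, node $A$ sends the corresponding message with probability $r\lambda_x(p')/\lambda_x(p_t)$.

Put $\mu_{xy}:=\lambda_x(p)\lambda_y(q)$ for $(x,y)\ne(1,1)$, and $\mu_{11}:=0$. Let $|\mu|$ be the total mass. Let $G(p,q)$ be $|\mu|$ times the entropy of $\mu/|\mu|$, and let $L(p,q)$ be $|\mu|$ times its mutual information. Both are set to zero when $|\mu|=0$. These functions are continuous on $[0,1]^2$, and under $P_{XY}$

$$
H(XY\mid W)=\tfrac43\,\mathbb E\,G(p,q),\qquad I(X;Y\mid W)=\tfrac43\,\mathbb E\,L(p,q).\tag{10}
$$

The function $L$ vanishes exactly when $\mu_{01}\mu_{10}=0$, that is, on the boundary of the square.

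*A potential function.* Define a symmetric continuous function $V$ on $[0,1]^2$ by $V(0,0):=0$ and

$$
V(p,q):=(1-q)\,h_2(p)+q\Big(\ln\frac1p-1+p\Big)\qquad\text{for }p\ge q,\ p>0 .
$$

We have $V(p,0)=h_2(p)$ and $V(1,q)=0$, so $V=G$ on the boundary. Also $V(\frac12,\frac12)=\ln2-\frac14$.

At $p=q\in(0,1)$, both one-sided derivatives in $p$ equal $(1-q)\big(\ln\frac{1-q}{q}-1\big)$. Thus $V(\cdot,q)$ is continuously differentiable on $(0,1)$, and direct differentiation gives

$$
-\partial_p^2V(p,q)=\frac{(p-q)^+}{p^2(1-p)}\ge\frac{27}{4}\,(p-q)^+.\tag{11}
$$

For a turn $t$ of node $A$, let

$$
\Gamma_t:=\int_{p_{t-1}}^{p_t}(p_t-s)\,\frac{(s-q_{t-1})^+}{s^2(1-s)}\,ds\ \ge0 .
$$

Define $\Gamma_t$ symmetrically for a turn of $B$. Taylor's formula and the martingale property give

$$
\mathbb E\,V(p,q)=\ln2-\tfrac14-\mathbb E\sum_t\Gamma_t.\tag{12}
$$

*Lower bound.* Let $m_t:=\max(p_t,q_t)$. If $m_t>m_{t-1}$, the speaker has moved its coordinate to $m_t$. Then (11) yields

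$$
\Gamma_t\ge\frac{27}4\int_{m_{t-1}}^{m_t}(m_t-s)(s-m_{t-1})\,ds=\frac98\,(m_t-m_{t-1})^3 .
$$

A $K$-round protocol has at most $2K$ turns. By Hölder's inequality and (12),

$$
\mathbb E\,V(p,q)+\frac{9}{32K^2}\,\mathbb E\Big[\big((\max(p,q)-\tfrac12)^+\big)^3\Big]\le\ln2-\tfrac14.\tag{13}
$$

Suppose that $E_K(R)\ge E^*$. By Lemma 3 there is a sequence of $K$-round protocols with $\mathsf I(\pi)\le R$ and $I(X;Y\mid W)\to0$. Pass to a weak limit of the laws of $(p,q)$ along a subsequence. By (10), the limit is supported on the boundary of the square and satisfies

$$
\ln3-\tfrac43\,\mathbb E\,G\le R .
$$

It also satisfies (9) and (13), since the integrands are continuous.

On the boundary, $V=G$, and either $\max(p,q)=1$ or $pq=0$. The cube in (13) is therefore at least $pq/8$. Using (9), we obtain

$$
\mathbb E\,G\le\ln2-\frac14-\frac{9}{1024K^2},\qquad\text{and hence}\qquad R\ge R^*+\frac{3}{256K^2}.
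$$

Without the cubic term, the same argument applies to any number of rounds. It gives $R_\infty(E^*)\ge R^*$.

*The limiting rate.* It remains to show that $R_\infty(E^*)\le R^*$. Let $N\ge1$ and $\Delta:=1/(2N)$. At turn $t=1,\dots,N$, the speaker moves its coordinate either to $0$ or to $\frac12+t\Delta$. The protocol ends as soon as a coordinate equals $0$ or $1$. It thus ends on the boundary, so $\theta(\pi)=E^*$.

At turn $t$, the other node's coordinate is $u:=\frac12+(t-1)\Delta$, and the speaker's own coordinate is at most $u$. A move to $0$ therefore has $\Gamma_t=0$. An upward move has

$$
\Gamma_t=\int_u^{u+\Delta}\frac{(u+\Delta-s)(s-u)}{s^2(1-s)}\,ds\le4\int_u^{u+\Delta}(s-u)\,ds=2\Delta^2 .
$$

Hence $\sum_t\Gamma_t\le\Delta$. By (10) and (12), $\mathsf I(\pi)\le R^*+\frac43\Delta$. Letting $N\to\infty$ completes the proof. ∎

**Remark 3.** By Lemma 1(c), the last construction also gives $E_\infty(R^*)=E^*$, while (ii) gives $E_K(R^*)<E^*$ for every finite $K$. At this rate, no fixed number of rounds is optimal.

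## 6. Collaborative Function Computation

Theorem 1 does not refer to the hypotheses, so it also applies to other interactive tasks. Fix a law of $(X,Y)$ and a function $f$ on $\mathcal X\times\mathcal Y$. The *information complexity* $\mathrm{IC}(f)$ is the infimum of

$$
I(X;W\mid Y)+I(Y;W\mid X)
$$

over protocols whose transcript determines $f(x,y)$ for every $(x,y)$. Let $\mathrm{IC}_K(f)$ be the same infimum over protocols with at most $K$ rounds.

**Corollary 2 (Convergence of information complexity).** *For every function $f$ on $\{0,1\}\times\mathcal Y$, every law of $(X,Y)$ and every $K\ge1$,*

$$
\mathrm{IC}_K(f)\le\mathrm{IC}(f)+2\delta_K .
$$

*In particular, for $0<\epsilon\le1$, a loss of at most $\epsilon$ is attained with $O\big(d\sqrt{\ln d/\epsilon}\big)$ rounds.*

*Proof.* Let a protocol with transcript $W$ compute $f$, and let $W'$ be the transcript of its simulation from Theorem 1. Then $W'$ also determines $f(x,y)$ for every $(x,y)$. Moreover,

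$$
I(X;W'\mid Y)-I(X;W\mid Y)=I(X;W'\mid Y,W)\le I(XY;W'\mid W)\le\delta_K .
$$

The same holds with $X$ and $Y$ exchanged. ∎

The AND function requires of order $\epsilon^{-1/2}$ rounds [2]. Corollary 2 thus determines the dependence on $\epsilon$ in [3, Open Problem 1.2] when one input is binary and the other alphabet is fixed.

**Remark 4.** The binary alphabet is essential only in Proposition 1. If $X$ takes three or more values, its posterior can move in several directions, and node $B$ may need to select the direction as well as the stopping time. We do not know whether the order $K^{-2}$ holds for all fixed finite alphabets.

## Appendix A. Proof of Lemma 1

(a) Identify $W$ with $\psi(W')$. The chain rule gives

$$
I(XY;W')=I(XY;W)+I(XY;W'\mid W),
$$

which proves the first inequality.

Let $\tilde P_{W'XY}$ satisfy the constraints defining $\theta(\pi')$. Its image under $\psi$ satisfies the constraints defining $\theta(\pi)$. The image of $Q_{W'XY}$ is $Q_{WXY}$, because the simulation is exact for every $(x,y)$. The data processing inequality now gives $\theta(\pi')\ge\theta(\pi)$.

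(b) Compose the two maps, and use

$$
I(XY;W''\mid W)=I(XY;W'\mid W)+I(XY;W''\mid W').
$$

(c) Node $A$ includes in its first turn an independent coin with success probability $t$. On success the nodes run $\pi$, and otherwise they send nothing further. The information is $t\,\mathsf I(\pi)$. Any admissible $\tilde P$ gives the coin its true law and, conditionally on success, is admissible for $\pi$. Its divergence is therefore at least $t\,\theta(\pi)$. ∎

## Appendix B. Proof of Lemma 3

*The single-letter exponent.* We have $Q_{WXY}(w,x,y)=P_X(x)a_w(x)\,P_Y(y)b_w(y)$. For an admissible $\tilde P$, the quantity

$$
\mathcal D(\tilde P\|Q_{WXY})-I_{\tilde P}(X;Y\mid W)
$$

therefore depends only on the marginals $\tilde P_{WX}$ and $\tilde P_{WY}$, which are fixed. At $\tilde P=P_{WXY}$ it equals $I(X;Y)-I(X;Y\mid W)$. The minimum divergence is attained when $X$ and $Y$ are independent given $W$, and this gives the formula for $\theta$. It follows that

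$$
\mathsf I(\pi)=\theta(\pi)+I(X;W\mid Y)+I(Y;W\mid X).\tag{14}
$$

In particular, $\Theta_K(R)\le R$. In view of (2), it remains to prove $E_K(R)\le\Theta_K(R)$.

*A multi-letter bound.* Consider a code of rate $R_n$, and let $M$ be the list of its messages. The samples that produce a given value $m$ form a product set $\mathcal A_m\times\mathcal B_m$. By data processing,

$$
(1-\alpha_n)\ln\frac1{\beta_n}-\ln2\le\mathcal D(P_{X^nM}\|Q_{X^nM})=\sum_mP_M(m)\ln\frac1{P_Y^n(\mathcal B_m)}-H(M\mid X^n).
$$

Since $P_{Y^n|M=m}$ is supported on $\mathcal B_m$, the sum is at most $I(M;Y^n)$. The right side is thus at most $n\sigma$, where

$$
n\sigma:=H(M)-H(M\mid X^n)-H(M\mid Y^n)=nI(X;Y)-I(X^n;Y^n\mid M).
$$

Put $nr:=H(M\mid X^n)+H(M\mid Y^n)$. Then $\sigma\ge0$ and $\sigma+r\le R_n$.

*Single-letterization.* We build a protocol $\pi$ for one pair $(X,Y)$, using the auxiliary variable of [5]. Node $A$ draws a uniform index $i$, together with $X^{i-1}$ and $Y_{i+1}^n$ from their marginal laws, and includes them in its first turn. The given pair is placed at position $i$. Node $A$ privately draws $X_{i+1}^n$ given $Y_{i+1}^n$, and node $B$ privately draws $Y^{i-1}$ given $X^{i-1}$. They then run the code.

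This protocol has as many rounds as the code, and its transcript is $W=(i,X^{i-1},Y_{i+1}^n,M)$. Since conditioning reduces entropy,

$$
nI(X;W\mid Y)=nH(X\mid Y)-\sum_iH(X_i\mid M,X^{i-1},Y_i^n)\le I(X^n;M\mid Y^n)=H(M\mid Y^n).
$$

Symmetrically, $nI(Y;W\mid X)\le H(M\mid X^n)$. Also,

$$
nI(X;Y\mid W)=\sum_iI(X_i;Y_i\mid M,X^{i-1},Y_{i+1}^n)\le\sum_iI(X_i;Y^n\mid M,X^{i-1})=I(X^n;Y^n\mid M).
$$

Hence $\theta(\pi)\ge\sigma$ and, by (14), $\mathsf I(\pi)\le\theta(\pi)+r$.

If $\sigma>0$, Lemma 1(c) with $t=\sigma/\theta(\pi)$ gives a protocol with exponent at least $\sigma$ and information at most $\sigma+r\le R_n$. If $R_n>R>0$, we apply Lemma 1(c) once more with $t=R/R_n$. Since $\sigma\le R_n$, in all cases

$$
\sigma\le\Theta_K(R)+(R_n-R)^+ .
$$

When the number of rounds is unrestricted, the same holds with $\Theta_\infty$. Letting $n\to\infty$ with $\alpha_n\to0$ completes the proof. ∎

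## References

[1] R. Ahlswede and I. Csiszár (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* **32**, 533–542.

[2] M. Braverman, A. Garg, D. Pankratov and O. Weinstein (2013). From information to exact communication. In *Proc. 45th ACM Symposium on Theory of Computing*.

[3] M. Braverman and J. Schneider (2015). Information complexity is computable. arXiv:1502.02971.

[4] T. S. Han (1987). Hypothesis testing with multiterminal data compression. *IEEE Trans. Inform. Theory* **33**, 759–772.

[5] A. Kaspi (1985). Two-way source coding with a fidelity criterion. *IEEE Trans. Inform. Theory* **31**, 735–740.

[6] G. Katz, P. Piantanida and M. Debbah (2016). Collaborative distributed hypothesis testing. arXiv:1604.01292.

[7] N. V. Krylov (1999). Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.* **4**.

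[8] J. Liu, P. Cuff and S. Verdú (2017). Secret key generation with limited interaction. *IEEE Trans. Inform. Theory* **63**.

[9] N. Ma and P. Ishwar (2013). The infinite-message limit of two-terminal interactive source coding. *IEEE Trans. Inform. Theory* **59**. arXiv:0908.3512.

[10] H. Rost (1971). The stopping distributions of a Markov process. *Invent. Math.* **14**, 1–16.

[11] H. Shimokawa, T. S. Han and S. Amari (1994). Error bound of hypothesis testing with data compression. In *Proc. IEEE International Symposium on Information Theory*, 114.

[12] A. V. Skorokhod (1965). *Studies in the Theory of Random Processes*. Addison-Wesley.

[13] H. Tyagi (2013). Common information and secret key capacity. *IEEE Trans. Inform. Theory* **59**.

[14] A. Wald (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* **16**, 117–186.

[15] H. Wu and S. Watanabe (2026). Distributed hypothesis testing against dependence. arXiv:2608.24403.

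[16] Y. Xiang and Y.-H. Kim (2012). Interactive hypothesis testing with communication constraints. In *Proc. 50th Allerton Conference on Communication, Control, and Computing*, 1065–1072.

[17] Y. Xiang and Y.-H. Kim (2013). Interactive hypothesis testing against independence. In *Proc. IEEE International Symposium on Information Theory*.
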